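\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\sroiq}{\mathcal{SROIQ}}
\newcommand{\dlx}{\mathcal{DL}_{\mathbf{D}}^{4,\!\times}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\KB}{\mathcal{KB}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Ctx}{\mathit{Ctx}}
\newcommand{\rn}{\mathsf{n}}
\newcommand{\rf}{\mathsf{f}}
\newcommand{\rv}{\mathsf{v}}
\newcommand{\hd}{\mathsf{head}}
\newcommand{\up}{\mathsf{up}}
\newcommand{\dn}{\mathsf{down}}
\newcommand{\Eq}{\mathsf{Eq}}
\newcommand{\Neq}{\mathsf{Neq}}

\title{Regularity is necessary for decidable reasoning in $\sroiq$ with quasi-linear inverse-free RBoxes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study the description logic $\sroiq$ extended with a fixed set $\R$ of role inclusion axioms that contains no inverse roles, but need not obey the ordering restriction of $\sroiq$. Reasoning is known to be decidable when $\R$ is regular, namely when the role chains implying each role form a regular language. We prove the converse for all quasi-linear sets, which include all sets with linear recursion, and for all unambiguous sets. If such a set is not regular, then consistency of knowledge bases is undecidable under the standard semantics, where infinite models are allowed.

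The result is obtained by forcing a grid from a single irreflexivity constraint, with no fixpoints and no finiteness assumption. We then extract from every non-regular set of the above kinds a sequence of role chains that simulates this constraint.
\end{abstract}

\section{Introduction}

Role inclusion axioms (RIAs) state that a chain of roles implies a role. They are a basic modelling tool of the semantic web, and their interaction with existential quantification is a well-known source of undecidability. Decidable description logics avoid this interaction in two opposite ways. The logic $\dlx$ of Cantone, Nicolosi-Asmundo, and Santamaria \cite{CNS17} admits arbitrary RIAs, but excludes general existential quantification from the right-hand side of inclusions. The logic $\sroiq$ \cite{HKS06}, which underlies OWL~2, admits existential quantification everywhere, but requires the RIAs to respect an ordering of the roles. It is observed in \cite{CNS17} that the former logic can thereby represent role hierarchies which the latter rejects. This leads one to ask for which sets of RIAs the choice between the two features is really forced.

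A set of RIAs, or RBox, can be read as a context-free grammar. Reasoning with arbitrary RBoxes is undecidable \cite{BGM98}, and in $\mathcal{SHIQ}$ this happens already for axioms of the forms $rs\sqsubseteq r$ and $sr\sqsubseteq r$ \cite{HS04}. Decidability is recovered when the grammar generates regular languages \cite{Dem01,DN05,HKS06}, and Kazakov \cite{Kaz10} relaxed the ordering restriction of $\sroiq$ so as to represent all regular cases. These negative results rest on specially designed RBoxes, and do not tell whether a \emph{given} non-regular RBox can be added to $\sroiq$. For weaker logics this is sometimes possible. For instance, the axiom $arb\sqsubseteq r$ generates a visibly pushdown language, and such languages preserve the decidability of propositional dynamic logic \cite{LLS07}. Bednarczyk \cite{Bed23} showed that this last result fails, for particular languages, in the presence of nominals or of the $\mathit{Self}$ construct.

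In this paper we show that, for two wide classes of inverse-free RBoxes, regularity is exactly the border of decidability. The first class consists of the \emph{quasi-linear} RBoxes, in which every group of mutually recursive roles either uses linear recursion or has the shape allowed in $\sroiq$. The second one consists of the \emph{unambiguous} RBoxes. For each single $\R$ in these classes, $\sroiq$ extended with $\R$ is decidable if and only if $\R$ is regular. We also give a sufficient condition for undecidability that applies to arbitrary inverse-free RBoxes.

There are two obstacles. First, $\sroiq$ is a first-order logic and cannot say that a path eventually ends, whereas the grid constructions with nominals, inverses, and counting of Bonatti and Peron \cite{BP04} and of Rudolph \cite{Rud16} draw on fixpoints, transitive closure, or finite models. We keep their idea of anchoring a grid at a nominal, but we obtain termination by induction from a single irreflexivity constraint. As a by-product, entailment of conjunctive queries with non-simple roles is undecidable in $\sroiq$ over unrestricted models. Second, the constraint has to be simulated by a grammar of which we know little more than its non-regularity. To this end we construct \emph{separating sequences}, a variant of linear growth of the fooling sets of automata theory \cite{Bir92}. In the quasi-linear case the construction starts from two standard tools of the theory of finiteness conditions for semigroups, namely Brown's theorem \cite{Bro71} and uniformly recurrent words with irreducible factors \cite{dLV99}.

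\section{Preliminaries}

\subsection{Words and two-tape automata}

We denote by $\widetilde{y}$ the reversal of a word $y$. The \emph{length} of a pair of words $(x,y)$ is $|x|+|y|$. A \emph{two-tape automaton} $\A$ has a finite set $Q$ of states and finitely many transitions. Each transition is \emph{horizontal}, \emph{vertical}, or \emph{silent}, according to whether its label has the form $(a,\epsilon)$, $(\epsilon,a)$, or $(\epsilon,\epsilon)$, with $a$ a letter. We write $\A_{pq}$ for the set of labels of the runs from $p$ to $q$. Relations of this form are \emph{rational}. A relation is \emph{recognizable} if it is a finite union of products of two regular languages. Two elements $(x,y)$ and $(x',y')$ of a relation $T$ are \emph{apart in} $T$ if $(x,y')\notin T$ or $(x',y)\notin T$.

A bi-infinite word is \emph{uniformly recurrent} if each of its finite factors occurs in all its sufficiently long factors. We use the following classical facts.
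\begin{itemize}
\item[(F1)] Every infinite factor-closed language over a finite alphabet contains all the finite factors of some uniformly recurrent bi-infinite word (cf.\ \cite{dLV99}).
\item[(F2)] If $\mu$ is a morphism from an infinite, finitely generated semigroup to a finite one, then for some idempotent $e$ a finite subset of $\mu^{-1}(e)$ generates an infinite subsemigroup \cite{Bro71}.
\end{itemize}

\subsection{The logic $\sroiq[\R]$}

We refer to \cite{HKS06} for the syntax and the semantics of $\sroiq$. Interpretations $\I=(\Delta^\I,\cdot^\I)$ may be infinite. A \emph{role} is a role name or its inverse. A \emph{RIA} has the form $s_1\ldots s_k\sqsubseteq r$, with $k\geq 1$, and it holds in $\I$ if $s_1^\I\circ\dots\circ s_k^\I\subseteq r^\I$. By an \emph{RBox} we mean a finite set of RIAs. Each RIA gives the productions $r\to s_1\ldots s_k$ and $r^-\to s_k^-\ldots s_1^-$. For a word $w$ of roles, $L(w)$ is the set of all words derivable from $w$, including $w$ itself. An RBox is \emph{regular} if $L(r)$ is a regular language for every role $r$.

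The RBoxes admitted in $\sroiq$ will be called \emph{ordered}, to distinguish this syntactic condition from regularity. For some strict order $\prec$, their axioms have the forms $rr\sqsubseteq r$, $r^-\sqsubseteq r$, $w\sqsubseteq r$, $rw\sqsubseteq r$, or $wr\sqsubseteq r$, where all the roles in $w$ precede $r$. Ordered RBoxes are regular, and automata for their languages can be computed \cite{HKS06}. Moreover, the following holds \cite{HKS06,Kaz10}.
\begin{itemize}
\item[(F3)] Consistency of $\sroiq$-knowledge bases remains decidable when the ordering restriction is dropped, provided that finite automata for all the languages $L(r)$ are given.
\end{itemize}

From now on, $\R$ is a fixed \emph{inverse-free} RBox, $\Sigma$ is the set of its role names, and $L$ refers to $\R$. A \emph{$\sroiq[\R]$-knowledge base} is defined like a $\sroiq$-knowledge base, except that its RBox is $\R\cup\R'$. Here $\R'$ is ordered, and it mentions the roles $r\in\Sigma$ only on the right-hand side of axioms $s\sqsubseteq r$. Thus a knowledge base imports $\R$, uses its roles in concepts and assertions, and may give them subroles of its own. The usual restrictions to simple roles remain in force.

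Two roles of $\Sigma$ are in the same \emph{component} if each of them occurs in a word derivable from the other. A component $C$ is \emph{linear} if every axiom $w\sqsubseteq r$ of $\R$ with $r\in C$ has at most one occurrence of a role of $C$ in $w$. It is \emph{ordered} if $C=\{r\}$ and every axiom for $r$ has the form $rr\sqsubseteq r$, $w\sqsubseteq r$, $rw\sqsubseteq r$, or $wr\sqsubseteq r$, with $r$ not in $w$. We call $\R$ \emph{quasi-linear} if each of its components is linear or ordered. We call it \emph{unambiguous} if, for every $r$, each word of $L(r)$ has only one derivation tree with root $r$.

Every ordered inverse-free RBox is quasi-linear. So are
\[
\{arb\sqsubseteq r,\ aar\sqsubseteq r,\ rbb\sqsubseteq r\}
\qquad\text{and}\qquad
\{arb\sqsubseteq r,\ rb\sqsubseteq r\}.
\]
Neither of these is ordered. The first one is regular and the second one is not.

\section{Reasoning with $\sroiq[\R]$-knowledge bases}\label{sec:reasoning}

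Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\R$ be an inverse-free RBox that is quasi-linear or unambiguous. Then the consistency problem for $\sroiq[\R]$-knowledge bases is decidable if and only if $\R$ is regular.
\end{theorem}

Sufficiency follows from (F3). Indeed, the language of $r\in\Sigma$ in $\R\cup\R'$ is obtained from $L(r)$ by substituting for each letter $a$ the union of $\{a\}$ and of the $\R'$-languages of the roles $s$ with $s\sqsubseteq a$ in $\R'$. This is an effective regular substitution.

For necessity we introduce a combinatorial condition. Given $r,s\in\Sigma$, put
\[
\Ctx(r,s) := \{(x,y)\in\Sigma^*\times\Sigma^* : x\,s\,\widetilde{y}\in L(r)\}.
\]
A \emph{separating sequence} for $\R$ consists of finitely many rational relations $T_\theta\subseteq\Ctx(r_\theta,s_\theta)$, with $\theta=1,\ldots,d$, and of pairs $(x_m^\theta,y_m^\theta)\in T_\theta$, with $m\geq1$, such that:
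\begin{itemize}
\item[-] for some integer $c$, each pair $(x_m^\theta,y_m^\theta)$ has length at most $cm$;
\item[-] whenever $j\neq m$, there is a $\theta$ such that $(x_j^\theta,y_j^\theta)$ and $(x_m^\theta,y_m^\theta)$ are apart in $\Ctx(r_\theta,s_\theta)$.
\end{itemize}
In this section we prove that a separating sequence entails undecidability. In Section~\ref{sec:sep} we construct one for each non-regular RBox covered by Theorem~\ref{thm:main}.

It is convenient to have some derived constructs available. \emph{Path expressions} are built from roles not involving $\Sigma$ and from tests $C?$, with $C$ a Boolean combination of concept names, by means of $\cdot$, $\cup$, and ${}^*$. They denote binary relations in the usual way, and they are closed under converse, written $E^-$. To each path expression $E$ we associate a new role $[E]$, with the following axioms for $E$ and for its subexpressions:
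\begin{gather*}
s\sqsubseteq[s],\qquad C\sqsubseteq\exists[C?].\mathit{Self},\qquad [E_1][E_2]\sqsubseteq[E_1\cdot E_2],\qquad [E_i]\sqsubseteq[E_1\cup E_2],\\
[\top?]\sqsubseteq[E^*],\qquad [E]\sqsubseteq[E^*],\qquad [E^*][E^*]\sqsubseteq[E^*].
\end{gather*}
These RIAs are ordered and the roles $[C?]$ are simple. Every model satisfies $E^\I\subseteq[E]^\I$, and every interpretation of the original symbols expands to a model in which equality holds. Whenever $[E]$ is used, these axioms are tacitly included.

A \emph{walker} is a finite automaton, with an initial and a final state, whose transitions are labelled by pairs $(E,w)$, where $E$ is a path expression and $w\in\Sigma^*$. In an interpretation, such a transition moves along a pair of $E^\I$ and outputs $w$. A \emph{computation} starts at any element in the initial state and ends in the final state.

\begin{lemma}\label{lem:walker}
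Given walkers $W_1,\ldots,W_k$ and roles $r_1,\ldots,r_k\in\Sigma$, there is a $\sroiq[\R]$-knowledge base $\mathcal{W}$ such that:
\begin{itemize}
\item[(a)] in every model of $\mathcal{W}$, no computation of any $W_i$ has its output in $L(r_i)$;
\item[(b)] every infinite interpretation of the symbols in the path expressions, in which no computation of any $W_i$ has its output in $L(r_i)$, expands to a model of $\mathcal{W}$.
\end{itemize}
\end{lemma}
\begin{proof}
We may assume that the walkers have disjoint sets of states and that each transition outputs at most one letter. By Kleene's theorem, the sequences of transitions from $p$ to $q$ with output exactly $a\in\Sigma$, if there are any, are described by a path expression $E_{paq}$. Take a new role $g_p$ for each state $p$. Let $\mathcal{W}$ consist of $\R$ and of the axioms
\[
\top\sqsubseteq\exists g_p.\top,\qquad
[g_p^-\cdot E_{paq}\cdot g_q]\sqsubseteq a,\qquad
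\top\sqsubseteq\forall g_{p_i}.\forall r_i.\forall g_{q_i}^-.\bot,
\]
where $p_i$ and $q_i$ are the initial and the final state of $W_i$.

For (a), suppose that a computation of $W_i$ outputs $w\in L(r_i)$. Since $w\neq\epsilon$, we can cut it into pieces that output one letter each. At each endpoint of a piece, with current state $p$, choose a $g_p$-successor of the current element. These successors form a path labelled $w$. By $\R$, its ends are related by $r_i$, against the last axiom.

For (b), interpret the roles $g_p$ as injections of the domain into itself with pairwise disjoint ranges, and each $[E]$ as $E$. Draw an edge labelled $a$ from $g_p(z)$ to $g_q(z')$ whenever $(z,z')$ is in $E_{paq}$. Interpret $r\in\Sigma$ as the set of pairs joined by a path of such edges with label in $L(r)$. Then $\R$ and the first two axioms hold. A path from $g_{p_i}(z)$ to $g_{q_i}(z')$ yields a computation of $W_i$ whose output is the label of the path, so the last axiom holds as well. \qed
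\end{proof}

Next we describe the grid. It uses an individual $o$, a concept name $H$, whose instances are called \emph{heads}, and three simple roles $\rn,\rf,\rv$. In the \emph{intended interpretation}, the domain consists of $o$ and of the pairs $(m,j)$ with $0\leq j<m$. The heads are $P_0=o$ and $P_m=(m,0)$. The role $\rn$ runs through the domain in the order
\[
o,\quad (1,0),\quad (2,1),(2,0),\quad (3,2),(3,1),(3,0),\quad\ldots,
\]
and we put $\rf(o)=o$, $\rf(m,j)=P_j$, $\rv(o)=(1,0)$, and $\rv(m,j)=(m+1,j)$. Notice that, going backwards from $P_m$, the values of $\rf$ count \emph{upwards} from $P_0$ to $P_{m-1}$. This is what makes an induction possible.

Define the path expressions
\begin{align*}
\hd &:= (\neg H?\cdot\rn)^*\cdot H?, &
\up &:= H?\cdot\rn\cdot\hd, &
\dn &:= \rf^-\cdot\neg H?\cdot\rn\cdot\rf,\\
E_1 &:= \dn\cdot\up, & E_2 &:= \up\cdot\dn, & E_3 &:= H?\cdot\rn\cdot\rf,\\
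E_4 &:= \rf^-\cdot\rv\cdot\rf, & E_5 &:= \up^-\cdot\hd^-\cdot\rv\cdot\hd.
\end{align*}
Let $\Eq$ be the union of $E_1,\ldots,E_5$ and of their converses. Let $\G$ consist of the axioms
\begin{gather*}
\top\sqsubseteq\exists\rn.\top\sqcap\exists\rv.\top\sqcap\exists\rf.H,\qquad
\top\sqsubseteq{\leq_1}\,s.\top\quad\text{for } s\in\{\rn,\rn^-,\rf,\rv\},\\
\{o\}\equiv\forall\rn^-.\bot,\qquad H\equiv\exists\rf.\{o\},\qquad \{o\}\sqsubseteq H\sqcap\forall[\Eq].\{o\}.
\end{gather*}
Finally, for $O$ a concept name or $\top$, put
\[
\Neq_O := \up^-\cdot\rf^-\cdot\rn^-\cdot(\neg H\sqcap O)?\cdot\hd\cdot\Eq,\qquad \Neq:=\Neq_\top.
\]
In the intended interpretation, each $E_i$ only relates heads to themselves, so $\G$ holds. Moreover, for any interpretation of $O$,
\begin{equation}\label{eq:neq}
\Neq_O=\{(P_j,P_m) : 1\leq j<m \text{ and } (m,j)\in O\}.
\end{equation}

In an arbitrary model of $\G$, the roles $\rn,\rf,\rv$ are total functions, $\hd$ and $\up$ are partial functions, and $\Eq$ is a symmetric relation on heads. We put $P_0=o$ and $P_{m+1}=\up(P_m)$, as long as this is defined, and call these heads \emph{standard}. They are pairwise distinct, because $\rn$ is injective and $o$ is not in its range.

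\begin{lemma}\label{lem:grid}
Let $\I$ be a model of $\G$ in which no standard head is related to itself by $\Neq$. Then there are elements $z_{m,j}\neq o$, for $0\leq j<m$, such that $\rv(z_{m,j})=z_{m+1,j}$ and, for $j\geq1$, $z_{m,j}\notin H$ and $\rn(z_{m,j})=z_{m,j-1}$.
\end{lemma}
\begin{proof}
We first prove, by induction on $m$, that
\begin{equation}\label{eq:rigid}
\text{if $P_m$ is defined and $\Eq(p,P_m)$, then $p=P_m$.}
\end{equation}
For $m=0$ this follows from the last axiom of $\G$. Let $m\geq1$. The same axiom gives $p\neq o$. We go backwards along $\rn$ from $z_0:=p$, noting that $\rf(z_0)=P_0$ because $p$ is a head.

Suppose that we have reached $z_j\neq o$, with $j<m$, $\hd(z_j)=p$, and $\rf(z_j)=P_j$. Let $z$ be its $\rn$-predecessor. If $z$ is not a head, the path through $P_{j+1},P_j,z_j,z,p,P_m$ shows that $\Neq(P_{j+1},P_m)$. Hence $j+1\neq m$, and so $j+1<m$. We also have $E_1(\rf(z),P_{j+1})$, so the inductive hypothesis gives $\rf(z)=P_{j+1}$. We can then continue with $z_{j+1}:=z$.

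Since $j$ stays below $m$, at some stage $z$ is a head. Then $E_3(z,P_j)$ holds, and $z=P_j$ by the inductive hypothesis. Therefore $p=\up(z)=P_{j+1}$. If $j+1<m$, the inductive hypothesis applied to $\Eq(P_m,P_{j+1})$ would give $P_m=P_{j+1}$, which is false. Thus $p=P_m$, and (\ref{eq:rigid}) is proved.

Now suppose that $\rf(z)=P_j$, with $j\geq1$. Then $z$ is not a head and $E_2(P_{j-1},\rf(\rn(z)))$ holds. By (\ref{eq:rigid}), $\rf(\rn(z))=P_{j-1}$. Iterating, we obtain for every $j\geq 0$ that
\begin{equation}\label{eq:count}
\text{if $\rf(z)=P_j$, then $\rf(\rn^i(z))=P_{j-i}$ for $i\leq j$, and $\hd(z)=\rn^j(z)$.}
\end{equation}
If $P_{m-1}$ is defined, then $\rf(\rn(P_{m-1}))=P_{m-1}$ by $E_3$ and (\ref{eq:rigid}). By (\ref{eq:count}), $P_m$ is defined and equals $\rn^{m}(P_{m-1})$. Hence all the $P_m$ are defined.

Put $z_{m,j}:=\rn^{m-j}(P_{m-1})$, so that $\rf(z_{m,j})=P_j$ and $\hd(z_{m,j})=P_m$. Only the claim on $z:=\rv(z_{m,j})$ remains to be checked. By $E_4$ and (\ref{eq:rigid}) we have $\rf(z)=P_j$, so $\hd(z)=\rn^j(z)$ is defined. By $E_5$ and (\ref{eq:rigid}) it equals $P_{m+1}=\rn^j(z_{m+1,j})$. As $\rn$ is injective, $z=z_{m+1,j}$. \qed
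\end{proof}

\begin{theorem}\label{thm:undec}
If an inverse-free RBox $\R$ has a separating sequence, then the consistency problem for $\sroiq[\R]$-knowledge bases is undecidable. This holds already with one nominal, with functionality as the only cardinality restriction, and with a fixed $\R'$ depending only on $\R$.
\end{theorem}
\begin{proof}
The idea is to write the $m$-th term of the sequence on the elements that precede $P_m$, and to compare two heads by joining the left word of one to the right word of the other. For equal heads the result is always derivable. For distinct heads a model can select a comparison whose result is not.

We reduce from the problem of tiling the plane with a finite set of Wang tiles, which is undecidable \cite{Ber66}. Take a concept name for each tile. Let $\mathcal{T}$ state that each element carries some tile, that $t\sqcap\neg H\sqsubseteq\forall\rn.\neg t'$ whenever $t'$ cannot be placed to the left of $t$, and that $t\sqcap\neg\{o\}\sqsubseteq\forall\rv.\neg t'$ whenever $t'$ cannot be placed above $t$.

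For each $\theta$, fix a two-tape automaton for $T_\theta$, with an initial and a final state. A \emph{$\theta$-block} is a tuple $(p,x,y,q)$ such that $(x,y)$ has length at most $c$ and labels a run from $p$ to $q$. Take a concept name for each $\theta$-block, and further concept names $O_\theta^+,O_\theta^-$. Let $\mathcal{B}$ consist of concept inclusions stating that:
\begin{itemize}
\item[-] each element carries exactly one $\theta$-block for each $\theta$, and exactly one of the $2d$ names $O_\theta^\pm$;
\item[-] the $\theta$-block of a head ends in the final state;
\item[-] the $\theta$-block of $\rn(z)$ starts in the initial state if $z$ is a head, and otherwise in the state in which the $\theta$-block of $z$ ends.
\end{itemize}
Thus, for each standard head $P_m\neq o$, the $\theta$-blocks of $\rn(P_{m-1}),\ldots,P_m$ spell a pair in $T_\theta$, which we call the \emph{$\theta$-pair} of $P_m$.

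Let $W_\theta^+$ be the walker that behaves as follows.
\begin{enumerate}
\item It starts at a head and moves along $\rn$ until it enters a head. For each element entered, it outputs the first word of its $\theta$-block.
\item It moves along $\Neq_{O_\theta^+}$ and outputs $s_\theta$.
\item It moves along $\rn^-$ until it enters a head, where it stops. For each element left, it outputs the reversal of the second word of its $\theta$-block.
\end{enumerate}
The walker $W_\theta^-$ differs only in that step 2 follows the converse of $\Neq_{O_\theta^-}$. Let $\mathcal{W}$ be given by Lemma~\ref{lem:walker}, with the role $r_\theta$ for both $W_\theta^+$ and $W_\theta^-$. Put $\KB:=\G\cup\mathcal{B}\cup\mathcal{W}\cup\mathcal{T}$. Only $\mathcal{T}$ depends on the tiles.

Assume that $\KB$ has a model, and suppose that $\Neq(P_m,P_m)$ holds for a standard head. Then $m\geq1$, and $\Neq_O(P_m,P_m)$ holds for some $O=O_\theta^\pm$. Let $(x,y)$ be the $\theta$-pair of $P_m$. Starting at $P_{m-1}$, the corresponding walker outputs $x s_\theta\widetilde{y}\in L(r_\theta)$, against Lemma~\ref{lem:walker}(a). Hence Lemma~\ref{lem:grid} applies. The elements $z_{m,j}$ give a tiling of the region $0\leq j<m$, which contains arbitrarily large squares. By compactness, the plane can be tiled.

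Conversely, given a tiling of the plane, copy it onto the intended interpretation so as to satisfy $\mathcal{T}$. Since $(x_m^\theta,y_m^\theta)$ has length at most $cm$, a run for it can be cut into $m$ blocks. Place these on $(m,m-1),\ldots,(m,0)$, and give $o$ the empty block at the final state. For $1\leq j<m$, choose a $\theta$ for which the $j$-th and the $m$-th pairs are apart. Put $(m,j)$ in $O_\theta^+$ if $(x_j^\theta,y_m^\theta)\notin\Ctx(r_\theta,s_\theta)$, and in $O_\theta^-$ otherwise. On heads the choice is arbitrary.

By (\ref{eq:neq}), every output of $W_\theta^+$ has the form $x_j^\theta s_\theta\widetilde{y_m^\theta}$ with $(m,j)\in O_\theta^+$. Likewise, every output of $W_\theta^-$ has the form $x_m^\theta s_\theta\widetilde{y_j^\theta}$ with $(m,j)\in O_\theta^-$. None of these words is in $L(r_\theta)$. By Lemma~\ref{lem:walker}(b), $\KB$ is consistent. \qed
\end{proof}

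Undecidability carries over to ABox reasoning. A knowledge base entails $o:\bot$ exactly when it is inconsistent, and the query $o=o$ has a solution in the sense of \cite{CNS17} exactly when it is consistent.

Lemma~\ref{lem:grid} also has a consequence that does not involve $\R$. It concerns queries whose variables range over all elements, rather than over names as in \cite{CNS17}. The corresponding statement for finite models is due to Rudolph \cite{Rud16}.

\begin{corollary}
It is undecidable whether a $\sroiq$-knowledge base entails, over unrestricted models, a query $\exists z\, r(z,z)$ with $r$ a non-simple role.
\end{corollary}
\begin{proof}
By (\ref{eq:neq}) and Lemma~\ref{lem:grid}, $\G\cup\mathcal{T}$, together with the axioms for $[\Neq]$, has a model in which $[\Neq]$ is irreflexive if and only if the plane can be tiled. \qed
\end{proof}

\section{Separating sequences for non-regular RBoxes}\label{sec:sep}

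We begin with the case in which non-regularity has a periodic witness. A \emph{loop} at $r$ is a pair of nonempty words $x,y$ with $xry\in L(r)$. The set
\[
M:=\{(m,n) : x^m r y^n\in L(r)\}
\]
is closed under addition and contains $(0,0)$ and $(1,1)$. The loop is \emph{rigid} if for each $n$ there are only finitely many $m$ with $(m,n)\in M$, or for each $m$ there are only finitely many such $n$.

\begin{theorem}\label{thm:rigid}
Every inverse-free RBox with a rigid loop has a separating sequence. Every unambiguous non-regular inverse-free RBox has a rigid loop.
\end{theorem}
\begin{proof}
By symmetry, assume that $\varphi(n):=\max\{m:(m,n)\in M\}$ exists for all $n$. Since $(1,1)\in M$, the function $\varphi$ is strictly increasing. The set $M$ is the Parikh image of a context-free language, so it is semilinear \cite{Par66}. Semilinear sets are closed under first-order definitions \cite{GS66}, so the graph of $\varphi$ is semilinear too. Being infinite, it contains a progression: $\varphi(n_0+iq)=m_0+ip$ for all $i\geq0$, with $p,q>0$. The pairs $(x^{m_0+ip},\widetilde{y}^{\,n_0+iq})$ form a rational subset of $\Ctx(r,r)$ and have length $\mathcal{O}(i)$. They are pairwise apart in $\Ctx(r,r)$, because $(m_0+jp,n_0+iq)\notin M$ for $j>i$.

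For the second assertion, recall that a grammar without self-embedding generates only regular languages \cite{Cho59}. Hence a non-regular RBox has a loop. If this loop is not rigid, $M$ contains $(m,n)$ and $(m',n')$ with $m>m'$ and $n<n'$. Composing the corresponding derivations in the two possible orders gives two trees for $x^{m+m'}ry^{n+n'}$. One has a node spanning the central factor $x^mry^n$, and the other has a node spanning the central factor $x^{m'}ry^{n'}$. These factors overlap and neither contains the other, so the trees are different. \qed
\end{proof}

For example, consider $\{RS\sqsubseteq S,\ RT\sqsubseteq R,\ VT\sqsubseteq T,\ VS\sqsubseteq V\}$, the standard example of a hierarchy that is not ordered (cf.\ \cite{HKS06}). We have $RV\,S\,TS\in L(S)$. An induction on derivations shows that, in a word of $L(S)$, the number of letters $R$ immediately followed by $V$ or $T$ is at most the number of letters $T$. Hence $(RV)^mS(TS)^n\in L(S)$ implies $m\leq n$. The loop is rigid, and adding this single hierarchy to $\sroiq$ causes undecidability.

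In the quasi-linear case we do not rely on a periodic witness.

\begin{theorem}\label{thm:linear}
Every quasi-linear non-regular inverse-free RBox has a separating sequence.
\end{theorem}

The proof requires some notions and five technical lemmas. Call $s$ \emph{below} $r$ if $s$ occurs in a word of $L(r)$. Let $C$ be a minimal component among those containing a role with a non-regular language, and let $\Gamma$ be the set of roles strictly below $C$. Then $L(w)$ is regular for each $w\in\Gamma^*$. If $C=\{r\}$ were ordered, $L(r)$ would have the form $X^*YZ^*$ or $(X^*YZ^*)^+$, with $X,Y,Z$ regular. Therefore $C$ is linear.

We construct a two-tape automaton $\A$ over $\Gamma$ whose set of states $Q$ includes $C$. For each axiom $wsw'\sqsubseteq r$ with $r,s\in C$, we connect $r$ to $s$ through new states, which first read a word of $L(w)$ on the first tape and then the reversal of a word of $L(w')$ on the second tape. Thus $\A_{rs}=\Ctx(r,s)\neq\emptyset$ for $r,s\in C$. In addition, every run has the following property:
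\begin{itemize}
\item[($*$)] between consecutive visits to $C$, all horizontal moves precede all vertical ones.
\end{itemize}
For $r\in C$, the language $L(r)$ consists of the words $xz\widetilde{y}$ such that, for some $s\in C$, we have $(x,y)\in\A_{rs}$ and either $z=s$ or $z\in L(w)$ for an axiom $w\sqsubseteq s$ with $w\in\Gamma^+$. It follows that some relation $\A_{rs}$ is not recognizable.

We picture runs as paths in the plane. A \emph{marked word} is a bi-infinite word, with the positions between its letters indexed by $\mathbb{Z}$, together with a nonempty set of positions called \emph{cuts}. A \emph{marked factor} records the letters and the cuts between two positions, endpoints included. Uniform recurrence of a marked word refers to its marked factors.

Given marked words $\xi,\eta$, a \emph{configuration} $(i,j,q)$ consists of a position $i$ of $\xi$, called its \emph{column}, a position $j$ of $\eta$, called its \emph{row}, and a state $q$. A \emph{run over} $(\xi,\eta)$ is a sequence of configurations linked by transitions that read $\xi$ and $\eta$. Its \emph{width} and its \emph{height} are the numbers of its horizontal and of its vertical moves. A \emph{turn} is a change between these two kinds of moves, ignoring silent ones. Finally, put
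\[
\mu(x):=\{(p,q):(x,\epsilon)\in\A_{pq}\},\qquad \nu(y):=\{(p,q):(\epsilon,y)\in\A_{pq}\}.
\]
These are morphisms into the finite semigroup of binary relations on $Q$.

\begin{lemma}\label{lem:words}
There are marked words $\xi,\eta$ such that:
\begin{itemize}
\item[(i)] both are uniformly recurrent;
\item[(ii)] $\mu$ has a constant value $e$ on the factors of $\xi$ between two distinct cuts, and $\nu$ has a constant value $e'$ on those of $\eta$;
\item[(iii)] for every $k$, some two configurations are joined by a run over $(\xi,\eta)$, but by no run with at most $k$ turns.
\end{itemize}
\end{lemma}
\begin{proof}
Let $F$ be a nonempty factor-closed language. For $x,x'\in\Gamma^+$, write $x\equiv_F x'$ if $(x,y)\in\A_{pq}\Leftrightarrow(x',y)\in\A_{pq}$ for all $p,q\in Q$ and $y\in F$. By splitting runs one sees that $\equiv_F$ is a congruence. Since $\epsilon\in F$, the morphism $\mu$ factors through it.

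Suppose that $\equiv_F$ has infinite index. By (F2), some finite set $G$ of words with the same idempotent image $e$ generates an infinite subsemigroup of the quotient. Regard $G$ as an alphabet, and call a word over $G$ \emph{irreducible} if no shorter nonempty word over $G$ is equivalent to it. Irreducible words form an infinite factor-closed language, to which we apply (F1). Spell the resulting word over $\Gamma$, with cuts between the letters of $G$. This marked word satisfies (i) and (ii). Its factors meet infinitely many classes of $\equiv_F$, because irreducible words of different lengths are inequivalent.

For $F=\Gamma^*$ the index is infinite. Otherwise each $\A_{pq}$ would be recognizable, as the sets $\{y:(x,y)\in\A_{pq}\}$ are regular. This yields $\xi$. Now exchange the tapes and let $F$ be the set of factors of $\xi$. The index is again infinite, since otherwise finitely many words $y$ would determine the $\equiv_{\Gamma^*}$-class of each factor of $\xi$. This yields $\eta$.

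The runs from $p$ to $q$ with at most $k$ turns define a recognizable relation. If (iii) failed for $k$, these relations would agree with the $\A_{pq}$ on pairs of factors of $\xi$ and $\eta$. Then the factors of $\eta$ would meet only finitely many classes of the second congruence, a contradiction. \qed
\end{proof}

A configuration $(i,j,q)$ is \emph{h-free} if $i$ is a cut and $(q,q)\in e$. By (ii), from it one can move horizontally to $(i',j,q)$, for every cut $i'>i$. Likewise, $(i,j,q)$ is \emph{v-free} if $j$ is a cut and $(q,q)\in e'$. Cuts occur with bounded gaps. By the pigeonhole principle, there is therefore a constant $\ell\geq1$ such that every run of height $0$ and width $\ell$ has two h-free configurations in different columns, and symmetrically for width $0$ and height $\ell$.

A \emph{horizontal stretch} of a run is a maximal part of height $0$. It is \emph{long} if its width is at least $\ell$. Vertical stretches are defined symmetrically. A run of height $h$ has $h+1$ horizontal stretches, so
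\begin{equation}\label{eq:width}
\text{its width is less than $\ell(h+1)$ if it has at most one h-free configuration.}
\end{equation}
The \emph{area} of a run is the number of pairs formed by a vertical move and a later horizontal move. A run is \emph{lowest} if it has least area among the runs with the same end configurations. Parts of lowest runs are lowest.

We shall use the \emph{mirror symmetry} that reverses all transitions and words and exchanges the tapes. It maps $(i,j)$ to $(-j,-i)$ and exchanges horizontal and vertical notions. It preserves areas, property ($*$), and apartness.

The \emph{code} of a run is the sequence of its transitions, where for each move we also record which of the columns and rows at its two ends are cuts. Codes are words over a finite alphabet, say of size $\alpha$.

\begin{lemma}\label{lem:run}
There are marked words $\xi,\eta$ satisfying (i) and (ii), and a bi-infinite run $\rho$ over them, such that $\rho$ has both horizontal and vertical moves, its code is uniformly recurrent, and all its finite parts are lowest.
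\end{lemma}
\begin{proof}
Take $\xi,\eta$ from Lemma~\ref{lem:words}. Let $\mathcal{F}$ be a family of lowest runs that is closed under taking parts and has an unbounded number of turns. We claim that, for some $B$, the members of $\mathcal{F}$ whose horizontal stretches have width at most $B$ still have an unbounded number of turns.

We may assume that the members without long horizontal stretches have at most $k$ turns, since otherwise $B=\ell$ will do. Consider two consecutive long horizontal stretches of a member of $\mathcal{F}$. Let $\sigma$ be the part of the run from the last h-free configuration of the first stretch to the first h-free configuration $(i,j,q)$ of the second one. Then $\sigma$ has positive height, and its width is at most $(k+3)\ell$.

By uniform recurrence, there is a $B\geq\ell$, depending only on $k$ and $\xi$, with the following property. If the second stretch is wider than $B$, the marked factor of $\xi$ read by $\sigma$ occurs again, ending at a cut $i'>i$, and the stretch passes through a configuration $(i'',j,q'')$ whose column $i''>i'$ is a cut. In that case $(q,q'')\in e$. We can then start from the first configuration of $\sigma$, move horizontally by $i'-i$, perform the transitions of $\sigma$, and move horizontally from $(i',j,q)$ to $(i'',j,q'')$. This reduces the area, which is impossible. Hence all the horizontal stretches, except possibly the first long one, have width at most $B$. Removing that stretch leaves at most two parts and destroys at most two turns. The claim follows.

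By (iii), the claim applies to the family of all lowest runs. Applying its mirror image to the resulting family, we find a $B$ such that the lowest runs whose stretches of both kinds have size at most $B$ have an unbounded number of turns. Silent cycles can be deleted. The codes of such runs without repeated configurations thus form an infinite factor-closed language, and (F1) gives a uniformly recurrent bi-infinite code.

In this code both kinds of moves occur with bounded gaps. It therefore defines a run $\rho$ over two marked words whose marked factors occur in $\xi$ and in $\eta$. These words inherit (i) and (ii). Finite parts of $\rho$ are lowest, since being lowest depends only on the sequence of transitions. \qed
\end{proof}

Fix these $\xi,\eta,\rho$. In what follows, $s,t,u\in\mathbb{Z}$ denote times, and $\rho(t)=(a_t,b_t,q_t)$. For $k\geq1$, write $s\approx_k t$ if the parts of $\rho$ from $s-k$ to $s+k$ and from $t-k$ to $t+k$ have the same code. This equivalence has at most $\alpha^{2k}$ classes, each with bounded gaps, and it implies $q_s=q_t$. Choose $D\geq2$ such that, for every $k\geq 1$, any $Dk$ consecutive moves of $\rho$ include at least $\ell(k+1)$ horizontal and at least $\ell(k+1)$ vertical ones. When $q_s=q_t$, we write $\langle t,s\rangle$ for the configuration $(a_t,b_s,q_s)$.

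We say that $s$ has a \emph{horizontal shortcut} if there are $u<s\leq t$, with $s\approx_{D(s-u)}t$, and a run from $\rho(u)$ to $\langle t,s\rangle$ through an h-free configuration. We say that $t$ has a \emph{vertical shortcut} if there are $s\leq t<u$, with $s\approx_{D(u-t)}t$, and a run from $\langle t,s\rangle$ to $\rho(u)$ through a v-free configuration. The two notions are mirror images of each other.

\begin{lemma}\label{lem:shortcut}
There are a state $A\in C$ and a set $P\subseteq\mathbb{Z}$ with bounded gaps such that $q_t=A$ for $t\in P$, and either no time in $P$ has a horizontal shortcut or no time in $P$ has a vertical shortcut.
\end{lemma}
\begin{proof}
Let a run $\sigma$ from $\rho(u)$ to $\langle t,s\rangle$ witness a horizontal shortcut at $s$, and put $k:=s-u$. We first show the following.
\begin{itemize}
\item[($\dagger$)] If $s'\approx_{Dk}s$, $t'\approx_{Dk}s$, and $t'-s'$ is large enough, then there is a run from $\rho(s'-k)$ to $\langle t',s'\rangle$ through an h-free configuration.
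\end{itemize}
Split $\sigma$ as $\sigma_0\sigma_1\sigma_2$ at its first and at its last h-free configuration. The height of $\sigma$ is at most $k$, so by (\ref{eq:width}) both $\sigma_0$ and $\sigma_2$ have width less than $\ell(k+1)$. By the choice of $D$, the marked factor of $\xi$ read by $\sigma_0$ also occurs starting at $a_{s'-k}$. Since $t'\approx_{Dk}t$, the one read by $\sigma_2$ also occurs ending at $a_{t'}$. If $t'-s'$ is large enough, the one read by $\sigma_1$ occurs between these two, by uniform recurrence. The marked factor of $\eta$ read by $\sigma$ occurs between $b_{s'-k}$ and $b_{s'}$. We can thus perform $\sigma_0,\sigma_1,\sigma_2$ at the new places and join them by horizontal moves, because the joints are h-free. This proves ($\dagger$). In particular, every $s'\approx_{Dk}s$ has a horizontal shortcut.

Next, no time has shortcuts of both kinds. Otherwise ($\dagger$) and its mirror image, with constants $k$ and $k'$, give runs from $\rho(s'-k)$ through $\langle t',s'\rangle$ to $\rho(t'+k')$, with $N:=t'-s'$ arbitrarily large. The part before $\langle t',s'\rangle$ has height at most $k$, and the part after it has width at most $k'$. The area of such a run is therefore $\mathcal{O}(N)$. The part of $\rho$ with the same ends has area $\Omega(N^2)$, because both kinds of moves occur in $\rho$ with bounded gaps. For large $N$ this contradicts Lemma~\ref{lem:run}.

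By ($*$) and uniform recurrence, $\rho$ visits some $A\in C$ with bounded gaps. If none of these visits has a horizontal shortcut, let $P$ be the set of all of them. Otherwise, take a visit $s$ that has one, and let $P$ be its $\approx_{Dk}$-class. Every time in $P$ then has a horizontal shortcut, and hence no vertical one. \qed
\end{proof}

Passing to the mirror image if necessary, we assume that \emph{no time in $P$ has a horizontal shortcut}. The statements of the next two lemmas are invariant under the mirror symmetry, so nothing is lost. The first lemma gives finite families of linear length. The second one gives an infinite family, with much faster growth.

\begin{lemma}\label{lem:finite}
For every $K\geq1$ there are a state $q\in C$ and $K$ elements of $\A_{Aq}\times\A_{qA}$, each of total length $\mathcal{O}(K)$, any two of which are apart in at least one of the two coordinates.
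\end{lemma}
\begin{proof}
Choose $u<s$ in $P$ with $a_s-a_u\geq2\ell(|C|K+1)$ and $s-u=\mathcal{O}(K)$. No run from $\rho(u)$ to $\rho(s)$ has an h-free configuration, since this would give a horizontal shortcut with $t=s$. Hence all the horizontal stretches of these runs have width less than $\ell$.

Let $S$ be the set of configurations with state in $C$ that lie on some such run. For $b_u\leq b\leq b_s$, let $\psi(b)$ be the largest column of a member of $S$ whose row is at most $b$. Then $\psi(b_u)<a_u+\ell$ and $\psi(b_s)=a_s$.

Moreover, $\psi(b)\leq\psi(b-1)+2\ell$ for $b>b_u$. To see this, take a member of $S$ in row $b$, and go back along a run through it to the last visit to $C$ in a lower row. By ($*$), the horizontal moves in between belong to at most two stretches.

Hence $\psi(b)>\psi(b-1)$ for at least $|C|K$ rows $b$. For each of them, $S$ has a member in row $b$ and column $\psi(b)$. Select $K$ such members with the same state $q$. With each of them associate the labels of a run from $\rho(u)$ to it and of a run from it to $\rho(s)$. If $b<b'$ are two selected rows, then $\psi(b')>\psi(b)$, so $(\psi(b'),b,q)\notin S$. Thus either there is no run from $\rho(u)$ to this configuration, or there is no run from it to $\rho(s)$. In the first case the first coordinates are apart, and in the second case the second coordinates are. \qed
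\end{proof}

\begin{lemma}\label{lem:infinite}
There are integers $\gamma,F_1\geq1$ and pairwise apart elements $(x_i,y_i)$ of $\A_{AA}$, for $i\geq1$, such that $(x_i,y_i)$ has length at most $F_i$, where $F_{i+1}:=2^{\gamma F_i}$.
\end{lemma}
\begin{proof}
Choose $F_1$ so that any $F_1$ consecutive times include two elements of $P$. Choose $\gamma$ so that $2^{\gamma F}\geq(D+1)F(\alpha^{2DF}+1)$ for all $F\geq1$. A \emph{$k$-ladder} is a sequence $u<s_1<\dots<s_k$ in $P$ such that $s_i-u\leq F_i$ for $i\leq k$, and
\[
s_{i+1}-u\geq D(s_i-u),\qquad s_{i+1}\approx_{D(s_i-u)}s_i\qquad\text{for } i<k.
\]
We show by induction that any $F_k$ consecutive times include a $k$-ladder. This is clear for $k=1$. An interval of $F_{k+1}$ times contains $\alpha^{2DF_k}+1$ disjoint intervals of $(D+1)F_k$ times. Take a $k$-ladder within the first $F_k$ times of each of them. Two of these ladders have $\approx_{DF_k}$-equivalent last elements. Appending the last element of the later ladder to the earlier one gives a $(k+1)$-ladder.

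Given a ladder, let $(x_i,y_i)$ be the label of $\rho$ from $u$ to $s_i$. For $i<j$ we have $s_j\approx_{D(s_i-u)}s_i$ and $s_j-u\geq D(s_i-u)$. A run from $\rho(u)$ to $\langle s_j,s_i\rangle$ would have height at most $s_i-u$ and width at least $\ell(s_i-u+1)$. By (\ref{eq:width}) it would have an h-free configuration, giving a horizontal shortcut at $s_i$. Hence $(x_j,y_i)\notin\A_{AA}$.

We thus have arbitrarily long finite sequences of the required kind. There are finitely many pairs of length at most $F_i$, so K\"onig's lemma gives an infinite one. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:linear}]
We fill the gaps of the infinite family with two levels of finite families. Let $\mathcal{K}(K)$ be the family of Lemma~\ref{lem:finite}, with its members numbered from $0$ to $K-1$. For $m\geq F_1$, define $i$ by $F_i\leq m<F_{i+1}$, and put $k:=\lfloor\log_2m\rfloor$. Then $k<\gamma F_i$ and $m<2^{k+1}$. We associate with $m$:
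\begin{enumerate}
\item the pair $(x_i,y_i)$ of Lemma~\ref{lem:infinite};
\item member number $k$ of $\mathcal{K}(\gamma F_i)$;
\item member number $m$ of $\mathcal{K}(2^{k+1})$.
\end{enumerate}
All these have length $\mathcal{O}(m)$. Two distinct numbers are separated by item 1 if their values of $i$ differ. They are separated by item 2 if they have the same $i$ and different $k$. If they have the same $i$ and the same $k$, they are separated by item 3.

As relations $T_\theta$, take $\A_{AA}$ and two copies of each of $\A_{Aq}$ and $\A_{qA}$, for every $q\in C$. These are nonempty, and they coincide with the corresponding relations $\Ctx$. Fill the coordinates not used by $m$ with fixed pairs, and shift the indices so that they start from $1$. The result is a separating sequence. \qed
\end{proof}

Theorems~\ref{thm:undec}, \ref{thm:rigid}, and \ref{thm:linear} give the necessity part of Theorem~\ref{thm:main}, whose proof is now complete.

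\section{Conclusions and future work}

We have determined which quasi-linear or unambiguous inverse-free RBoxes can be added to $\sroiq$ without losing decidability: they are exactly the regular ones. For every other RBox in these classes, some feature of $\sroiq$ has to be given up, as $\dlx$ does with existential quantification.

We have not settled the case of all inverse-free RBoxes. By Theorems~\ref{thm:undec} and \ref{thm:rigid}, a counterexample to the dichotomy could have no rigid loop, and by Theorem~\ref{thm:linear} it could not be quasi-linear. Linearity is used in Section~\ref{sec:sep} to describe all the derivations of a component by a single two-tape automaton. It is not used in Theorem~\ref{thm:undec}, so it would be enough to prove that every non-regular inverse-free RBox has a separating sequence.

RBoxes with inverse roles call for a different statement, since a role chain may then traverse the same edge in both directions, and derivability no longer coincides with entailment \cite{DN05}. Finally, our reduction uses a nominal, inverse roles, functionality, and auxiliary ordered RIAs together. It would be interesting to know which non-regular RBoxes become decidable when one of these features is removed.

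\begin{thebibliography}{99}

\bibitem{BGM98}
M.~Baldoni, L.~Giordano, and A.~Martelli.
A tableau calculus for multimodal logics and some (un)decidability results.
In \emph{Proc.\ TABLEAUX 1998}, LNCS 1397. Springer, 1998.

\bibitem{Bed23}
B.~Bednarczyk.
Exploring non-regular extensions of propositional dynamic logic with description-logics features.
arXiv:2307.09913, 2023.

\bibitem{Ber66}
R.~Berger.
The undecidability of the domino problem.
\emph{Memoirs of the American Mathematical Society}, 66, 1966.

\bibitem{Bir92}
J.-C.~Birget.
Intersection and union of regular languages and state complexity.
\emph{Information Processing Letters}, 43, 1992.

\bibitem{BP04}
P.~A.~Bonatti and A.~Peron.
On the undecidability of logics with converse, nominals, recursion and counting.
\emph{Artificial Intelligence}, 158, 2004.

\bibitem{Bro71}
T.~C.~Brown.
An interesting combinatorial method in the theory of locally finite semigroups.
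\emph{Pacific Journal of Mathematics}, 36, 1971.

\bibitem{CNS17}
D.~Cantone, M.~Nicolosi-Asmundo, and D.~F.~Santamaria.
A set-theoretic approach to ABox reasoning services (extended version).
arXiv:1702.03096, 2017.

\bibitem{Cho59}
N.~Chomsky.
A note on phrase structure grammars.
\emph{Information and Control}, 2, 1959.

\bibitem{dLV99}
A.~de~Luca and S.~Varricchio.
\emph{Finiteness and Regularity in Semigroups and Formal Languages}.
Springer, 1999.

\bibitem{Dem01}
S.~Demri.
The complexity of regularity in grammar logics and related modal logics.
\emph{Journal of Logic and Computation}, 11, 2001.

\bibitem{DN05}
S.~Demri and H.~de~Nivelle.
Deciding regular grammar logics with converse through first-order logic.
\emph{Journal of Logic, Language and Information}, 14, 2005.

\bibitem{GS66}
S.~Ginsburg and E.~H.~Spanier.
Semigroups, Presburger formulas, and languages.
\emph{Pacific Journal of Mathematics}, 16, 1966.

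\bibitem{HKS06}
I.~Horrocks, O.~Kutz, and U.~Sattler.
The even more irresistible $\sroiq$.
In \emph{Proc.\ KR 2006}. AAAI Press, 2006.

\bibitem{HS04}
I.~Horrocks and U.~Sattler.
Decidability of $\mathcal{SHIQ}$ with complex role inclusion axioms.
\emph{Artificial Intelligence}, 160, 2004.

\bibitem{Kaz10}
Y.~Kazakov.
An extension of complex role inclusion axioms in the description logic $\sroiq$.
In \emph{Proc.\ IJCAR 2010}, LNCS 6173. Springer, 2010.

\bibitem{LLS07}
C.~L\"oding, C.~Lutz, and O.~Serre.
Propositional dynamic logic with recursive programs.
\emph{Journal of Logic and Algebraic Programming}, 73, 2007.

\bibitem{Par66}
R.~J.~Parikh.
On context-free languages.
\emph{Journal of the ACM}, 13, 1966.

\bibitem{Rud16}
S.~Rudolph.
Undecidability results for database-inspired reasoning problems in very expressive description logics.
In \emph{Proc.\ KR 2016}. AAAI Press, 2016.

\end{thebibliography}

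\end{document}
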